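# Forcing Terms with Newton's Order of Convergence and Asymptotically Negligible Oversolving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenstat and Walker proved that their first choice of forcing terms gives an inexact Newton method local convergence of r-order $(1+\sqrt5)/2$, provided the Jacobian is nonsingular and Lipschitz continuous at the solution. Their evidence that it avoids oversolving was experimental. We give a scale-independent choice computed from the same data. For every continuously differentiable $F$ with a nonsingular Jacobian at the solution, it converges locally and q-superlinearly, and the digits lost to oversolving are a vanishing fraction of the digits gained. If the Jacobian is Hölder continuous at the solution with any exponent $p>0$, which the method need not know, the local q-order is at least $1+p$. Both this order and the resulting ratio of digits requested to digits gained are best possible. A variant recovers the order $1+p$, for $p$ up to a chosen limit, along every convergent run with decreasing residuals. Its worst-case ratio matches a lower bound for all deterministic rules with that guarantee.

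**Key words.** forcing terms, inexact Newton methods, oversolving, order of convergence, Hölder continuity

**AMS(MOS) subject classifications.** 65H10, 65F10

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable near a point $x_*$, with $F(x_*)=0$ and $F'(x_*)$ nonsingular. These are our standing assumptions. We say that $F'$ has *exponent* $p>0$ at $x_*$ if, for some $\lambda$ and all $x$ near $x_*$,

$$\|F'(x)-F'(x_*)\|\le\lambda\|x-x_*\|^p. \tag{1.1}$$

The norm is arbitrary. The Lipschitz case is $p=1$. Larger exponents occur, for example, when $F$ is smooth and $F''(x_*)=0$. We study the method of Dembo, Eisenstat, and Steihaug [3].

**Algorithm IN.** Given $x_0$, for $k=0,1,\dots$ select a forcing term $\eta_k\in[0,1)$, find any $s_k$ with

$$\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|, \tag{1.2}$$

and put $x_{k+1}=x_k+s_k$.

Write $f_k=\|F(x_k)\|$; we consider infinite runs with $f_k>0$. The disagreement between $F$ and its linear model at step $k$ is measured by either

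$$\mu_k=\frac{\|F(x_{k+1})-F(x_k)-F'(x_k)s_k\|}{f_k}
\quad\text{or}\quad
\mu_k=\frac{\big|f_{k+1}-\|F(x_k)+F'(x_k)s_k\|\big|}{f_k}. \tag{1.3}$$

All results below hold for both versions. The second never exceeds the first, and with either one (1.2) implies

$$f_{k+1}\le(\eta_k+\mu_k)f_k. \tag{1.4}$$

Choice 1 of Eisenstat and Walker [7] is $\eta_k=\mu_{k-1}$. For $p=1$ and $x_0$ near $x_*$, their main result [7, Theorem 2.1] is

$$\|x_{k+1}-x_*\|\le\beta\|x_k-x_*\|\,\|x_{k-1}-x_*\|. \tag{1.5}$$

They also treat Choice $1^2$, which is $\eta_k=\mu_{k-1}^2$, and Choice 2, which is $\eta_k=\gamma(f_k/f_{k-1})^2$. For $p=1$ the former is r-quadratic, and the latter is q-quadratic if $\gamma<1$.

Speed alone is easy to obtain, since one can take $\eta_k=0$. The difficulty is to obtain it without *oversolving*, that is, without requesting a linear accuracy $\eta_k$ far below the disagreement $\mu_k$. To quantify this, set

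$$G_k=\log\frac{f_0}{f_k},\qquad R_k=\sum_{j<k}\log\frac1{\eta_j},\qquad W_k=\sum_{j<k}\log^+\frac{\mu_j}{\eta_j}.$$

Up to the base of the logarithm, these count the digits *gained*, the digits *requested* from the linear solver, and the digits *wasted*. A term of $W_k$ is zero if $\mu_j=0$ and infinite if $\eta_j=0<\mu_j$. By (1.4),

$$R_k\le G_k+W_k+k\log2. \tag{1.6}$$

Our main result, Theorem 2.2, gives one choice of forcing terms for which, when $x_0$ is sufficiently near $x_*$,

$$\|x_{k+1}-x_*\|\le\beta\|x_k-x_*\|^{1+p}\quad\text{and}\quad W_k=o(G_k).$$

The first bound is that of the exact Newton method. It holds whenever (1.1) does, although $p$ does not enter the choice. The second needs only the standing assumptions.

Several later papers propose other forcing terms, including An, Mo, and Liu [1], Botti [2], and Zhanlav, Chuluunbaatar, and Ankhbayar [13]. Deuflhard [5] extrapolates an estimate of the nonlinearity by the ratio of successive residuals, under a Lipschitz condition. The closest work is that of Sheth and Moncorgé [11]. They raise Choice 1 to a preassigned power increasing from 1 to 2 and prove local rates for $0<p\le1$. We also raise Choice 1 to a power, as first suggested in [7], but we infer the power from the run. Section 3 shows that a preassigned limiting power can be optimal for at most one $p$, and that the same is true of Choice 2 and of the classical choices $\eta_k\asymp f_k^a$ of [3, 4].

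Adaptation to unknown Hölder smoothness is familiar in optimization [10, 12], where step lengths or regularization parameters are adjusted. Oversolving can also be limited by monitoring the nonlinear problem during the linear solve [8], which we do not do. We know of no earlier forcing terms shown to have both of the properties displayed above.

The choices and their analysis are in §2. Section 3 contains comparisons and lower bounds, and §4 concludes.

**Preliminaries.** Let $N_\delta$ be the open ball of radius $\delta$ about $x_*$. Fix $\delta>0$ and $M\ge1$ such that, on $N_\delta$, the derivative $F'$ is continuous and bounded, $\|F'(x)^{-1}\|\le M$, and

$$M^{-1}\|x-x_*\|\le\|F(x)\|\le M\|x-x_*\|. \tag{1.7}$$

Put $\delta_1=\delta/(1+2M^2)$ and

$$\omega(t)=\sup\{\|F'(x)-F'(x_*)\|:x\in N_\delta,\ \|x-x_*\|\le t\},\qquad \Omega(t)=4M\omega(3Mt).$$

Then $\Omega$ is nondecreasing and $\Omega(t)\to0$ as $t\to0$. Under (1.1), there is a $B>0$ such that $\Omega(t)\le Bt^p$ for all small $t$. The first two lemmas are standard; compare [7, §1].

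**LEMMA 1.1.** *If $x\in N_{\delta_1}$ and $\|F(x)+F'(x)s\|\le\|F(x)\|$, then $x+s\in N_\delta$ and*

$$\|F(x+s)-F(x)-F'(x)s\|\le\Omega(\|F(x)\|)\,\|F(x)\|.$$

*Proof.* We have $\|s\|\le2M\|F(x)\|\le2M^2\|x-x_*\|$. Hence the segment from $x$ to $x+s$ lies in $N_\delta$ and within $3M\|F(x)\|$ of $x_*$. For $y$ on this segment, $\|F'(y)-F'(x)\|\le2\omega(3M\|F(x)\|)$. Integrating along the segment gives the bound. □

**LEMMA 1.2.** *For each $\eta_0\in(0,1)$ there is a neighborhood $U\subset N_{\delta_1}$ of $x_*$ with the following property. If $x\in U$ and $\|F(x)+F'(x)s\|\le\eta_0\|F(x)\|$, then $x+s\in U$ and $\|F(x+s)\|\le\frac{1+\eta_0}{2}\|F(x)\|$.*

*Proof.* Choose $\epsilon>0$ with $M\epsilon<\delta_1$ and $\Omega(\epsilon)\le(1-\eta_0)/2$. Take $U=\{x\in N_\delta:\|F(x)\|<\epsilon\}$ and apply (1.7) and Lemma 1.1. □

We also use a case of Kronecker's lemma.

**LEMMA 1.3.** *If $\Delta_j\ge0$, $\sum\Delta_j<\infty$, and $0<L_j\uparrow\infty$, then $\sum_{j<k}\Delta_jL_j=o(L_k)$.*

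*Proof.* For each fixed $J$ and $k>J$, the sum is at most $\sum_{j<J}\Delta_jL_j+L_k\sum_{j\ge J}\Delta_j$. Divide by $L_k$, let $k\to\infty$, and then let $J\to\infty$. □

We say that the r-order is at least $q$ if $\liminf G_k^{1/k}\ge q$, and at most $q$ if $\limsup G_k^{1/k}\le q$.

## 2. The proposed choices

Fix $\eta_0\in(0,1)$. As long as the residual norms decrease, define

$$\tau_k=\eta_0\frac{f_k}{f_0},\qquad L_k=\log\frac1{\tau_k},\qquad \bar\mu_k=\min\{\mu_k,\eta_0\},\qquad \pi_k=\frac{\log(1/\bar\mu_k)}{L_k}\in(0,\infty].$$

Thus $L_k=G_k+L_0$ and $\bar\mu_k=\tau_k^{\pi_k}$. The number $\pi_k$ is the smoothness exponent observed at step $k$. None of these quantities changes when $F$ is multiplied by a nonzero constant. We continue the numbering of choices from [7].

*Choice 3:* Given $\eta_0\in(0,1)$, take

$$\eta_k=\tau_k^{p_k},\qquad p_k=\min\{k+1,\pi_0,\dots,\pi_{k-1}\}. \tag{2.1}$$

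Equivalently,

$$\eta_k=\max\Big\{\tau_k^{k+1},\ \max_{j<k}\bar\mu_j^{\,L_k/L_j}\Big\}. \tag{2.2}$$

Each earlier value of Choice 1 is extrapolated to the present residual on a doubly logarithmic scale, and the most cautious prediction is used. Only a running minimum needs to be stored. No extra evaluation of $F$ or $F'$ is required.

**LEMMA 2.1.** *Let $\eta_k=\tau_k^{p_k}$, where $\min\{1,\pi_0,\dots,\pi_{k-1}\}\le p_k<\infty$. If $f_0>\dots>f_k$, then $0<\eta_k\le\eta_0$. If these hypotheses hold for every $k$, and $f_k\to0$ and $\mu_k\to0$, then $\eta_k\to0$.*

*Proof.* We have

$$0<\eta_k\le\max\Big\{\tau_k,\ \max_{j<k}\bar\mu_j^{\,L_k/L_j}\Big\}.$$

Since $L_k/L_j\ge1$, each term on the right is at most $\eta_0$.

For the second assertion, let $\epsilon>0$ and choose $J$ so that $\bar\mu_j\le\epsilon$ for $j\ge J$. The terms with $j\ge J$ are at most $\epsilon$. Those with $j<J$ are at most $\eta_0^{L_k/L_J}$, which tends to zero, as does $\tau_k$. □

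**THEOREM 2.2.** *Let $F$ satisfy the standing assumptions and let $\eta_0\in(0,1)$. There is a neighborhood $U$ of $x_*$ such that every run of Algorithm IN with Choice 3 and $x_0\in U$ has the following properties.*

(i) *The forcing terms lie in $(0,\eta_0]$, and $x_k\to x_*$ q-superlinearly.*

(ii) *$W_k=o(G_k)$ and $\limsup_k R_k/G_k\le1$.*

(iii) *Suppose also that $F'$ has exponent $p>0$ at $x_*$. There are a neighborhood $U_p\subset U$ of $x_*$ and a constant $\beta$, independent of the run, such that $x_0\in U_p$ implies*

$$\|x_{k+1}-x_*\|\le\beta\|x_k-x_*\|^{1+p} \tag{2.3}$$

*for all sufficiently large $k$.*

*Remark.* If $\beta$ is allowed to depend on the run, (2.3) holds for all $k$. Under the hypotheses of [7], the theorem therefore replaces (1.5) by q-quadratic convergence and adds a bound on oversolving. The steps may be any that satisfy (1.2). The rate at which $W_k/G_k$ tends to zero may depend on the run.

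*Proof.* Take $U$ from Lemma 1.2.

(i) Apply Lemmas 2.1 and 1.2 alternately. By induction, $0<\eta_k\le\eta_0$, $x_k\in U$, and $f_{k+1}\le\frac{1+\eta_0}2f_k$ for all $k$. Hence $f_k\to0$, and Lemma 1.1 gives $\mu_k\le\Omega(f_k)\to0$. Lemma 2.1 now gives $\eta_k\to0$, so $f_{k+1}/f_k\to0$ by (1.4). By (1.7), the iterates converge q-superlinearly. In particular, $k=o(G_k)$.

(ii) If every $\mu_j$ is zero, then $W_k=0$. Otherwise some $\pi_j$ is finite, so the bound $k+1$ in (2.1) is eventually inactive. Choose $k_0$ such that, for $k\ge k_0$,

$$p_k=\min_{j<k}\pi_j\quad\text{and}\quad\mu_k\le\eta_0.$$

For these $k$ we have $p_{k+1}=\min\{p_k,\pi_k\}$, $\mu_k=\tau_k^{\pi_k}$, and $\eta_k=\tau_k^{p_k}$. Therefore

$$\log^+\frac{\mu_k}{\eta_k}=(p_k-\pi_k)^+L_k=(p_k-p_{k+1})L_k. \tag{2.4}$$

Thus any oversolving is matched by a permanent decrease of the exponent. The numbers $p_k-p_{k+1}$, $k\ge k_0$, are nonnegative, and their sum is at most $p_{k_0}$.

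The first $k_0$ terms of $W_k$ are finite because the forcing terms are positive. Lemma 1.3 and (2.4) give $W_k=o(L_k)=o(G_k)$. The bound on $R_k/G_k$ follows from (1.6) and $k=o(G_k)$.

(iii) Choose $U_p$ so small that $x_0\in U_p$ implies $\Omega(t)\le Bt^p$ for $t\le f_0$ and

$$\theta\equiv B(f_0/\eta_0)^p\le1.$$

Then $\bar\mu_j\le\mu_j\le Bf_j^p=\theta\tau_j^p$ for every $j$. Since $\tau_j^{L_k/L_j}=\tau_k$, we obtain, for $j<k$,

$$\bar\mu_j^{\,L_k/L_j}\le\theta^{L_k/L_j}\tau_k^p\le\theta\tau_k^p=Bf_k^p.$$

Also $\tau_k^{k+1}\le\theta\tau_k^p$ for all large $k$. For such $k$, (2.2) gives $\eta_k\le Bf_k^p$, and (1.4) gives $f_{k+1}\le2Bf_k^{1+p}$. By (1.7), inequality (2.3) holds with $\beta=2BM^{2+p}$. □

The bound on $R_k$ translates into a bound on work.

**COROLLARY 2.3.** *In Theorem 2.2, suppose that the $i$th iterate of the linear solver always has relative residual at most $C\rho^i$, where $C\ge1$ and $0<\rho<1$ are fixed. If each solve stops as soon as (1.2) holds, the total number of linear iterations used to reach $x_k$ is at most*

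$$(1+o(1))\,\frac{\log(f_0/f_k)}{\log(1/\rho)}.$$

*Proof.* Step $j$ needs at most $1+\log(C/\eta_j)/\log(1/\rho)$ iterations. Sum over $j<k$, and use Theorem 2.2(ii) and $k=o(G_k)$. □

To leading order, this is the solver's bound for reducing the residual of a single *linear* system by the same factor.

**A safeguard for distant starting points.** Choice 3 never forgets a small observed exponent. If strong nonlinearity is met far from $x_*$, the eventual order may stay below $1+p$. The next choice lets the exponent recover slowly.

*Choice 4:* Given $\eta_0\in(0,1)$ and $P\ge1$, take $\eta_k=\tau_k^{p_k}$, where $p_0=1$ and

$$p_{k+1}=\min\Big\{P,\ \min\{p_k,\pi_k\}+\frac1{k+1}\Big\}. \tag{2.5}$$

**THEOREM 2.4.** *Let $F$ satisfy the standing assumptions, and let $F'$ have exponent $p\in(0,P]$ at $x_*$. Suppose that $x_{k+1}=x_k+s_k$ converges to $x_*$, that $f_k$ is strictly decreasing, and that (1.2) holds with Choice 4 for all sufficiently large $k$. Then:*

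(i) *$\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^{1+p})$;*

(ii) *$\displaystyle\limsup_k\frac{W_k}{G_k}\le\frac{P-p}{1+p}$ and $\displaystyle\limsup_k\frac{R_k}{G_k}\le\frac{1+P}{1+p}$;*

(iii) *for each $\epsilon>0$, only $O(\log N)$ indices $k\le N$ satisfy $W_k>\epsilon G_k$ or $R_k>(1+\epsilon)G_k$.*

*Remark.* The hypotheses on the run hold for Algorithm IN started near $x_*$, by Lemmas 2.1 and 1.2.

They also hold for the backtracking Algorithm INB of [6]. There we take $\eta_{\max}=\eta_0$, use Choice 4 for the initial forcing terms, and compute $\mu_k$ from the accepted step. That algorithm decreases $f_k$ strictly. If $F$ is continuously differentiable and an infinite run has a limit point at which $F'$ is nonsingular, then [6, Theorem 6.1] shows that the run converges to this point, that it is a root, and that backtracking eventually ceases.

*Proof.* Write $\epsilon_k=1/(k+1)$. Induction in (2.5) gives $p_k\ge\min\{1,\pi_0,\dots,\pi_{k-1}\}$. For large $k$, Lemma 1.1 gives

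$$\mu_k\le Bf_k^p=\theta\tau_k^p,\qquad\theta=B(f_0/\eta_0)^p,$$

where $\theta$ may now exceed 1. Lemma 2.1 yields $\eta_k\to0$. Hence $f_{k+1}/f_k\to0$ and $L_k/k\to\infty$.

(i) For large $k$,

$$\pi_k+\epsilon_k\ge p-\frac{\log\theta}{L_k}+\frac1{k+1}\ge p,$$

and so $p_{k+1}\ge\min\{p,p_k+\epsilon_k\}$. Since $\sum\epsilon_k$ diverges, there is a $k_1$ such that $p\le p_k\le P$ for all $k\ge k_1$. Thus $\eta_k\le\tau_k^p$ eventually, and (1.4) and (1.7) prove (i).

We have also shown that $L_{k+1}\ge(1+p)L_k-O(1)$. Consequently there is a $C$ such that, with $\vartheta=(1+p/2)^{-1}$,

$$L_j\le C\vartheta^{k-j}L_k\qquad(0\le j\le k). \tag{2.6}$$

(ii) Put $\Delta_j=(p_j-\pi_j)^+$. The first equality in (2.4) holds for large $j$. Together with (2.5), it gives

$$W_k=\sum_{j<k}\Delta_jL_j+O(1),\qquad \Delta_j\le p_j-p_{j+1}+\epsilon_j. \tag{2.7}$$

For $j\ge k_1$, set $y_j=P-p_j\in[0,P-p]$. Summation by parts yields

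$$\sum_{j=k_1}^{k-1}(p_j-p_{j+1})L_j
=y_kL_{k-1}-y_{k_1}L_{k_1}-\sum_{j=k_1+1}^{k-1}y_j(L_j-L_{j-1})
\le(P-p)L_{k-1}.$$

By (2.6) and $\epsilon_j\to0$, we have $\sum_{j<k}\epsilon_jL_j=o(L_k)$. Since $L_{k-1}\le L_k/(1+p)+O(1)$, the bound on $W_k/G_k$ follows. Inequality (1.6) holds here up to an additive constant, and it gives the bound on $R_k/G_k$.

(iii) By (2.7), $\sum_{j<N}\Delta_j\le p_0+\sum_{j<N}\epsilon_j=O(\log N)$. Using (2.6) and $\sum1/L_k<\infty$, we find

$$\sum_{k=1}^N\frac{W_k}{L_k}\le\frac{C\vartheta}{1-\vartheta}\sum_{j<N}\Delta_j+O(1)=O(\log N).$$

The ratio $L_k/G_k$ is bounded for $k\ge1$, so only $O(\log N)$ of the ratios $W_k/G_k$ can exceed a fixed positive number. The assertion about $R_k$ follows from (1.6) and $k=o(G_k)$. □

## 3. Examples and lower bounds

### 3.1. A scalar problem

For $p>0$, the function $F(x)=x+|x|^px$ has a derivative with exponent $p$ at $x_*=0$. Start from $x_0\in(0,1]$ and take steps that meet the tolerance exactly:

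$$s_k=-(1-\eta_k)F(x_k)/F'(x_k).$$

**PROPOSITION 3.1.** *For any such run with $\sup\eta_k<1$, the r-order is at most $1+p$, and $R_k\ge G_k$. In addition:*

(a) *If $\eta_k=\mu_{k-1}^{\nu_k}$ with $\nu_k\to\nu>0$, then the r-order is at most $(1+\sqrt{1+4\nu p})/2$, and $\liminf R_k/G_k\ge\nu/(1+p)$.*

(b) *If $\eta_k=\gamma_k(f_k/f_{k-1})^\alpha$ with $\alpha>1$ and $0<\inf\gamma_k\le\sup\gamma_k\le1$, then the r-order is at most $\alpha$, and $\liminf R_k/G_k\ge\alpha/(1+p)$.*

(c) *If $\eta_k\asymp f_k^a$ with $a>0$, then the r-order is at most $1+a$, and $\liminf R_k/G_k\ge a/p$.*

*Remark.* The first assertion shows that the order $1+p$ and the ratio 1 in Theorem 2.2 cannot be improved. The three families can attain both only when $p=\nu-1$, $p=\alpha-1$, and $p=a$, respectively. Choice 1, which has $\nu=1$, never attains the order $1+p$ on these runs. Safeguards that raise $\eta_k$ do not change this, since the order bound in (a) uses only a lower bound on $\eta_k$.

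*Proof.* Put

$$t_k=-\frac{s_k}{x_k}=(1-\eta_k)\frac{1+x_k^p}{1+(1+p)x_k^p}.$$

These numbers lie in $(0,1)$ and are bounded away from zero, so $x_k\downarrow0$. The linear residual is $\eta_kf_k$. The remainder $F(x_{k+1})-F(x_k)-F'(x_k)s_k$ equals $x_k^{1+p}g(t_k)$, where

$$g(t)=(1-t)^{1+p}-1+(1+p)t$$

is positive and increasing on $(0,1]$. Hence the two versions of (1.3) agree, and

$$f_{k+1}=(\eta_k+\mu_k)f_k,\qquad\mu_k\asymp f_k^p.$$

It follows that

$$G_{k+1}\le G_k+\log(1/\eta_k),\qquad G_{k+1}\le(1+p)G_k+O(1). \tag{3.1}$$

This proves the first assertion. It also shows that $\liminf_kG_{k-i}/G_k\ge(1+p)^{-i}$ for each fixed $i$.

In case (a), $\log(1/\eta_k)=(\nu p+o(1))G_{k-1}$. The first inequality in (3.1) bounds the r-order by the positive root of $t^2=t+\nu p$. Keeping any fixed number of the last terms of $R_k$, and then letting that number grow, gives

$$\liminf_k\frac{R_k}{G_k}\ge\nu p\sum_{i\ge2}(1+p)^{-i}=\frac{\nu}{1+p}.$$

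In case (b), (3.1) gives $G_{k+1}-G_k\le\alpha(G_k-G_{k-1})+O(1)$, so $G_k=O(\alpha^k)$. The sum defining $R_k$ telescopes to give $R_k\ge\alpha G_{k-1}$, and the bound on the ratio follows.

In case (c), $\log(1/\eta_k)=aG_k+O(1)$. Thus $G_{k+1}\le(1+a)G_k+O(1)$, and $\liminf R_k/G_k\ge a\sum_{i\ge1}(1+p)^{-i}=a/p$. □

### 3.2. Oversolving on a quadratic problem

For $p=1$ and $0<\gamma<1$, Choice 2 does satisfy $\limsup R_k/G_k\le1$ locally. Indeed, $R_k=2G_{k-1}+O(k)$, and the convergence is q-quadratic. This estimate, however, lets unexpectedly good steps pay for wasteful ones. The conclusion $W_k=o(G_k)$ fails for the choices of [7] even on a polynomial problem.

**PROPOSITION 3.2.** *Let $F(u,v)=(u,v+u^2)$, with the maximum norm, and let $\eta_0\in(0,1)$. For each of the unsafeguarded Choices 1, $1^2$, and 2 (with $0<\gamma\le1$), and each $x_0=(0,v_0)$ with $0<v_0<1$, there is a run converging to $0$ with $\limsup W_k/G_k\ge1/2$.*

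*Proof.* Suppose that $x_k=(0,v)$ with $0<v<1$ and $\eta_k>0$. For $0<\varepsilon\le\eta_kv$, the step $s_k=(\varepsilon,-v)$ satisfies (1.2). It gives

$$x_{k+1}=(\varepsilon,0),\qquad f_{k+1}=\varepsilon,\qquad\mu_k\le\varepsilon^2/v.$$

All three choices then have $\eta_{k+1}\le\varepsilon^2/v^2$.

Now take the exact Newton step. It gives $x_{k+2}=(0,\varepsilon^2)$ and $\mu_{k+1}=\varepsilon$, and $\eta_{k+2}>0$ for all three choices. Moreover,

$$W_{k+2}\ge\log(v^2/\varepsilon),\qquad G_{k+2}=\log(v_0/\varepsilon^2).$$

The quotient of these two logarithms tends to $1/2$ as $\varepsilon\to0$. Repeat the pair of steps, taking $\varepsilon$ sufficiently small each time. □

### 3.3. The cost of recovering from a distant start

One might hope to combine Theorem 2.2(ii) with the recovery property in Theorem 2.4(i). We show that this is impossible, by a resisting-oracle construction in the manner of Nemirovsky and Yudin [9].

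A *rule* is any deterministic map that produces $\eta_k\in(0,1)$ from $x_0,\dots,x_k$ and the values of $F$ and $F'$ at those points. We apply rules to scalar equations with $x_0=1$ and steps

$$s_k=-(1-\tilde\eta_k)F(x_k)/F'(x_k),\qquad\tilde\eta_k=\min\{\eta_k,1/2\}.$$

These steps satisfy (1.2).

**THEOREM 3.3.** *Let $q>1$. Suppose that a rule gives r-order at least $q$ whenever $F\in C^\infty(\mathbb R)$ is affine near a simple root and the run converges to that root with strictly decreasing $f_k$. Then, for every $p\in(0,q-1)$, there is an $F\in C^1(\mathbb R)$ with a simple root $x_*$, at which $F'$ has exponent $p$, such that the run converges to $x_*$ with strictly decreasing $f_k$ and*

$$\limsup_k\frac{R_k}{G_k}\ge\frac q{1+p}.$$

*Remark.* By Theorem 2.4(i), Choice 4 satisfies the hypothesis with $q=1+P$. Its bound on $R_k/G_k$ in Theorem 2.4(ii) is therefore the smallest possible for such a rule.

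*Proof.* Fix a nondecreasing $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1/2,\infty)$, and $\chi'\le3$.

We construct smooth functions $F_i$, numbers $z_i$, and indices $k_i$ with the following properties:

- $F_i(1)=1$.
- The run on $F_i$ has $x_{j+1}<x_j$ and $0<f_{j+1}\le\frac23f_j$ for $j<k_i$.
- $F_i(x)=x-z_i$ for $x\le x_{k_i}$, and $x_{k_i}>z_i$.

Begin with $F_0(x)=x$, $z_0=0$, and $k_0=0$.

Given $F_i$, its run satisfies $f_j=x_j-z_i$ and $f_{j+1}=\tilde\eta_jf_j$ for $j\ge k_i$. It converges to $z_i$, so by hypothesis $\liminf G_j^{1/j}\ge q$. Hence $j=o(G_j)$ and $\limsup G_{j+1}/G_j\ge q$. With $\epsilon=1/(i+1)$, we can therefore choose $k>k_i$ such that

$$G_{k+1}\ge(q-\epsilon)G_k,\qquad G_{k_i}+(k+1)\log2+\log6\le\epsilon G_k.$$

For $j\ge k_i$ we have $G_{j+1}-G_j\le\log(1/\eta_j)+\log2$. Summing over $k_i\le j\le k$ gives

$$R_{k+1}\ge(q-2\epsilon)G_k. \tag{3.2}$$

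Put $h=f_k\le1$ and define

$$F_{i+1}(x)=F_i(x)+\frac{h^{1+p}}6\,\chi\Big(\frac{x_k-x}{h}\Big).$$

This function and its derivative agree with those of $F_i$ on $[x_k,\infty)$. Thus $x_0,\dots,x_{k+1}$ and $\eta_0,\dots,\eta_k$ are unchanged, and (3.2) remains true.

Since $x_{k+1}\le x_k-h/2$, we have $F_{i+1}(x)=x-z_{i+1}$ for $x\le x_{k+1}$, where $z_{i+1}=z_i-h^{1+p}/6$. The new residual at $x_{k+1}$ is $\tilde\eta_kh+h^{1+p}/6$, which lies between $h^{1+p}/6$ and $2h/3$. The three properties therefore hold with $k_{i+1}=k+1$. On the new run,

$$G_{k+1}\le(1+p)G_k+\log6\le(1+p+\epsilon)G_k. \tag{3.3}$$

The values of $h$ decrease at least geometrically with $i$, so $F_i$ and $F_i'$ converge uniformly to a function $F\in C^1(\mathbb R)$ and its derivative. The derivative of the $i$th modification vanishes outside the interval $(x_k-h/2,x_k)\subset(x_{k+1},x_k)$ and lies in $[-h^p/2,0]$. These intervals are disjoint, so $1/2\le F'\le1$.

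The run on $F$ agrees with the run on $F_i$ through index $k_i$. Hence $f_{j+1}\le\frac23f_j$ for all $j$, and $x_j$ decreases to a root $x_*$. This root lies to the left of all the intervals, so $F'(x_*)=1$.

It remains to check (1.1). Because $F'\le1$, we have $x_k-x_*\ge h$ at each stage. A point $x$ in the corresponding interval thus satisfies $x-x_*\ge h/2$, and

$$|F'(x)-F'(x_*)|\le h^p/2\le2^{p-1}|x-x_*|^p.$$

Outside the intervals, $F'(x)=F'(x_*)$. So $F'$ has exponent $p$ at $x_*$.

Finally, (3.2) and (3.3) give $\liminf_iR_{k_i}/G_{k_i}\ge q/(1+p)$. □

## 4. Conclusions

Choice 3 uses the same measurements as Choice 1 of [7] and is likewise independent of the scale of $F$. Near a root with a nonsingular Jacobian, it attains the order $1+p$ of Newton's method for every Hölder exponent $p$. With continuous differentiability alone, it wastes only a vanishing fraction of the digits gained. Section 3 shows that the order and the resulting work ratio are optimal, and that the choices of [3, 4, 7, 11] cannot attain both for all $p$.

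For runs that start far away and converge with decreasing residuals, Choice 4 recovers the order $1+p$ for $p\le P$. Its work ratio exceeds $1+\epsilon$ at only logarithmically many steps. When $p<P$, Theorem 3.3 shows that no deterministic rule with this recovery property can avoid such steps on all problems.

These results are asymptotic and assume exact arithmetic. We have not tested the choices numerically, and their performance at moderate tolerances remains to be assessed.
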